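# Limits of Maximal Margin Classification from Pairwise Distances

Claude

*Autonomous unpublished manuscript*

**Abstract.** The margin of the Support Vector Machine (SVM) is a function of the distances between the training points, and its Rademacher averages tend to zero independently of the dimension. We ask whether a map into a Banach space can keep both properties when the metric is not Hilbertian. On the space $L_p(Z)$ of step functions with values in a bounded metric space $Z$, no non-constant Lipschitz map can, even if the distances need only determine the margin up to a constant factor. On the unit ball of $\ell_p$ we find the exact loss for bi-Lipschitz embeddings with vanishing Rademacher averages. For $1\le p<2$, some training sets of margin $\gamma$ have isometric copies of margin $O(\gamma^{2/p})$, and we construct an isometric embedding which loses no more. For $p>2$ the margin of the copy can be arbitrarily small. Finally, on $L_p(Z)$ a single SVM qualitatively dominates all non-constant uniformly continuous maps which have vanishing Rademacher averages and avoid such a collapse.

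## 1 Introduction

Hein and Bousquet [7] classify data in a metric space $(\mathcal X,d)$ by embedding it isometrically into a Banach space and separating the classes there with maximal margin. If $-d^2$ is conditionally positive definite (CPD), the target can be a Hilbert space, and the method is the SVM. It then has two properties. Its margin can be computed from the distances within the training set [7, Theorem 2], and its Rademacher averages are at most $\operatorname{diam}(\mathcal X)/\sqrt n$ [7, Theorem 6]. For other metrics they use the Kuratowski embedding. They observe that it seems to lack a representer theorem, and their capacity bound now involves the metric entropy of $\mathcal X$. They close by asking how the choice of embedding affects learning.

Each of the two properties can be had separately. The margin of the Lipschitz classifier of von Luxburg and Bousquet [10] depends only on the training distances, but its function class is learnable only on totally bounded spaces [1]. On the unit ball of $\ell_p$, $1<p<\infty$, the identity map has vanishing Rademacher averages, but its margin is computed from coordinates. One might hope that a better embedding has both properties. We prove that on product spaces this happens only where the SVM already applies, and we determine how close one can come on $\ell_p$.

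The earlier negative results known to us restrict the function class or the target, or need very special spaces. Ashlagi et al. [1] show that combinations of distance functions can be unlearnable, and exhibit a learnable class which embeds into no learnable Banach space. Bretagnolle, Dacunha-Castelle and Krivine [4] describe the radial positive definite kernels on $L_p$, which concerns Hilbert space targets. The linearly rigid spaces of [12] have essentially one isometric embedding, but are unbounded as soon as they have three points. Our lower bounds hold on bounded spaces, for all Banach space targets, and with no prescribed function class.

Section 2 measures how well the distances determine the margin. Section 3 proves the lower bounds for product spaces and normed spaces, and gives a version for finite spaces. Section 4 constructs the optimal embedding of the ball of $\ell_p$, and Section 5 compares arbitrary feature maps with the SVM.

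## 2 Margins Determined by the Metric

### 2.1 Feature Maps, Margin and Capacity

Let $(\mathcal X,d)$ be a bounded metric space with a base point $x_0$. A *feature map* is any map $\Phi$ from $\mathcal X$ into a real Banach space. A *training set* is a pair $T=(T_+,T_-)$ of disjoint, non-empty finite subsets of $\mathcal X$. Following [7], its margin is the distance between the convex hulls,
$$M_\Phi(T)=\operatorname{dist}\big(\operatorname{co}\Phi(T_+),\operatorname{co}\Phi(T_-)\big).$$
The worst case Rademacher average of the functionals of norm at most one is
$$R_n(\Phi)=\sup_{x_1,\dots,x_n\in\mathcal X}\frac1n\,E_\sigma\Big\|\sum_{i=1}^n\sigma_i\big(\Phi(x_i)-\Phi(x_0)\big)\Big\| .$$
We say that $\Phi$ has *vanishing capacity* if $R_n(\Phi)\to0$. No rate is required, and the condition concerns only the image of $\Phi$, not the whole target space.

We write $T\cong T'$ if some bijection between $T$ and $T'$ preserves labels and distances.

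**Definition 1.** *The representer modulus of $\Phi$ is the non-decreasing function*
$$g_\Phi(\gamma)=\inf\{M_\Phi(T'):\ T'\cong T,\ M_\Phi(T)\ge\gamma\},\qquad \inf\emptyset=\infty .$$
*The map $\Phi$ is distance determined if $g_\Phi(\gamma)\ge c\gamma$ for some $c>0$ and all $\gamma>0$. It is weakly distance determined if $g_\Phi(\gamma)>0$ for all $\gamma>0$.*

To explain the name, suppose the maximal margin problem is restricted to one which involves only the labels and distances of $T$. Its value $\Lambda(T)$ satisfies $\Lambda(T)=\Lambda(T')\le M_\Phi(T')$ whenever $T\cong T'$. On data of margin at least $\gamma$, no such restriction can therefore guarantee more than $g_\Phi(\gamma)$. In particular, a representer theorem which expresses the problem through the training distances forces $g_\Phi(\gamma)\ge\gamma$. Representer theorems based on the duality map of the target, as in [13], use more information and are not our subject.

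### 2.2 The SVM and the Kuratowski Embedding

A symmetric function $K$ is CPD if $\sum_{i,j}c_ic_jK(x_i,x_j)\ge0$ whenever $\sum_ic_i=0$. We use the following results of Schoenberg [14], see also [3, Chapter 3]. Let $\rho\ge 0$ be symmetric and vanish on the diagonal. Then $-\rho$ is CPD if and only if $\rho(x,y)=\|\phi(x)-\phi(y)\|^2$ for a map $\phi$ into a Hilbert space. In that case $-\rho^\alpha$ is CPD for $0<\alpha\le1$, and $e^{-t\rho}$ is positive definite for $t>0$.

If $\rho$ is a function of $d$, then $M_\phi(T)$ depends only on the labelled distances, so $g_\phi(\gamma)\ge\gamma$. Moreover $R_n(\phi)\le(\sup\rho/n)^{1/2}$. This covers the SVM.

For comparison we record what the Kuratowski embedding $\Phi(x)=d(x,\cdot)-d(x_0,\cdot)$, with the supremum norm, achieves. The estimate is a variant of the quadratic conversion of kernel margins in [2].

**Proposition 1.** *If $-d$ is CPD and $D=\operatorname{diam}\mathcal X$, the Kuratowski embedding satisfies $R_n(\Phi)\le3D/\sqrt n$ and $g_\Phi(\gamma)\ge\gamma^2/(9D)$.*

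*Proof.* Write $d(x,y)=\|\phi(x)-\phi(y)\|^2$ with $\phi(x_0)=0$. Then $\Phi(x)(z)=\|\phi(x)\|^2-2\langle\phi(x),\phi(z)\rangle$, and the first bound follows from the inequalities of Cauchy–Schwarz and Jensen.

Let $\alpha$ be the difference of probability vectors on $T_+$ and $T_-$. Put $F(z)=\sum_i\alpha_id(x_i,z)$, $v=\sum_i\alpha_i\phi(x_i)$ and $\lambda=\max_i|F(x_i)|\le D$. We have $\|v\|^2=-\frac12\sum_i\alpha_iF(x_i)\le\lambda$ and $|F(z)-F(x_1)|\le2\sqrt D\|v\|$. Hence $\lambda\le\|F\|_\infty\le3\sqrt{D\lambda}$. Minimizing over $\alpha$ gives
$$\Lambda(T)\le M_\Phi(T)\le3\sqrt{D\Lambda(T)},$$
where $\Lambda(T)=\min_\alpha\lambda$ depends only on the labelled distances. □

Here $\Lambda(T)$ is the margin of the linear programming (LP) machine of Graepel et al. [6].

### 2.3 Training Sets of Large and of Small Margin

All our lower bounds combine two lemmas, neither of which involves the metric.

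**Lemma 1.** *Let $\Delta=\|\Phi(x)-\Phi(y)\|>0$, and let $A_0,\dots,A_m$ be sets of $2n$ points each. Suppose that $\Phi(A_0)$ lies within $\Delta/4$ of $\Phi(x)$, and $\Phi(A_m)$ within $\Delta/4$ of $\Phi(y)$. Then for some $j$ there are $n$-point sets $T_+\subset A_{j-1}$ and $T_-\subset A_j$ with $M_\Phi(T)\ge\Delta/(2m)$.*

*Proof.* Choose a functional $w$ of norm one such that $f=w\circ\Phi$ satisfies $f(x)-f(y)=\Delta$. Let $t_j$ be a median of $f$ on $A_j$. Then $t_0-t_m\ge\Delta/2$, so $t_{j-1}-t_j\ge\Delta/(2m)$ for some $j$. Take $n$ points of $A_{j-1}$ with $f\ge t_{j-1}$ and $n$ points of $A_j$ with $f\le t_j$. The functional $w$ separates the convex hulls of their images by at least $\Delta/(2m)$. □

**Lemma 2.** *Let $u_1,\dots,u_{2n},v_1,\dots,v_{2n}$ satisfy $u_i\ne v_j$ for $i\ne j$ and $\|\Phi(u_i)-\Phi(v_i)\|\le\tau$. Then for some set $I$ of $n$ indices, $T'=(\{u_i\}_{i\in I},\{v_i\}_{i\notin I})$ satisfies $M_\Phi(T')\le\tau+2R_n(\Phi)$.*

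*Proof.* Averaging over signs gives $\sigma\in\{\pm1\}^n$ with
$$\Big\|\frac1n\sum_{i=1}^n\sigma_i\big(\Phi(u_{2i-1})-\Phi(u_{2i})\big)\Big\|\le2R_n(\Phi).$$
Let $I$ contain $2i-1$ if $\sigma_i=1$, and $2i$ otherwise. The barycenters of $\Phi(T'_+)$ and $\Phi(T'_-)$ are then at distance at most $2R_n(\Phi)+\tau$. □

The following configurations make the two training sets isometric.

**Definition 2.** *Let $r,s>0$. An $(r,s)$-chain of length $m$ and width $N$ consists of $N$-point sets $A_0,\dots,A_m$ such that distinct points of each $A_j$ are at distance $r$, and all distances between $A_{j-1}$ and $A_j$ equal $s$. It joins $x$ to $y$ within $\rho$ if $A_0$ lies within $\rho$ of $x$ and $A_m$ within $\rho$ of $y$.*

*An $(r,s)$-prism of height $h\ge 0$ and width $N$ consists of points $u_1,\dots,u_N,v_1,\dots,v_N$ with $d(u_i,v_i)=h$ and, for $i\ne j$, $d(u_i,u_j)=d(v_i,v_j)=r$ and $d(u_i,v_j)=s$.*

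Apply Lemma 1 to an $(r,s)$-chain and Lemma 2 to an $(r,s)$-prism, both of width $2n$. Both training sets have $n$ points per class, distance $r$ inside the classes and distance $s$ between them:
$$\text{short chain}\longrightarrow T\text{ of large margin}\ \cong\ T'\text{ of small margin}\longleftarrow\text{low prism}.\tag{1}$$
Pairs of simplices were used as an obstruction to Hilbert space embeddings by Enflo [5], and their relation to CPD kernels is established in [9]. In (1) the Rademacher average takes over the role of the Hilbert space inequality.

## 3 Lower Bounds for Arbitrary Feature Maps

### 3.1 Product Spaces

Let $(Z,d_Z)$ be a bounded metric space with at least two points, and let $1\le p<\infty$. By $L_p(Z)$ we denote the step functions $[0,1)\to Z$ with finitely many half-open intervals of constancy, with the metric
$$d(x,y)^p=\int_0^1d_Z(x(t),y(t))^p\,dt .$$
This space contains every power $Z^k$ with its normalized $\ell_p$ metric. It thus describes data with arbitrarily many $Z$-valued features.

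**Theorem 1.** *The space $L_p(Z)$ has a non-constant, Lipschitz, distance determined feature map of vanishing capacity if and only if $-d^2$ is CPD on $L_p(Z)$.*

This follows from two separate obstructions.

**Theorem 2.** *Suppose that $-d_Z^p$ is not CPD. For every non-constant continuous feature map $\Phi$ on $L_p(Z)$ there is $\gamma>0$ such that $g_\Phi(\gamma)\le2R_n(\Phi)$ for all $n$.*

**Theorem 3.** *For every non-constant $\alpha$-Hölder feature map $\Phi$ on $L_p(Z)$, $\alpha>0$, there are $C,\gamma_0>0$ such that*
$$g_\Phi(\gamma)\le C\gamma^{2\alpha/p}+2R_n(\Phi)\qquad\text{for all $n$ and all }0<\gamma\le\gamma_0 .$$

If $-d_Z^p$ is CPD, then so is $-d^p$ by integration, and hence so is $-d$. By Proposition 1 and Theorem 2, a weakly distance determined isometric embedding of vanishing capacity therefore exists exactly when $-d_Z^p$ is CPD. For $p=2$ this is Schoenberg's condition on $Z$, so any violation of that condition, however small, excludes even the weak property. For $p=1$, Theorem 3 shows that no Lipschitz embedding of vanishing capacity improves on the quadratic loss of the LP machine.

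The proofs rest on two constructions.

**Proposition 2.** *Suppose that $-d_Z^p$ is not CPD. For $x\ne y$ in $L_p(Z)$ and $\rho>0$ there are $m$ and $r>0$ such that $(r,r)$-chains of length $m$ and of every width join $x$ to $y$ within $\rho$.*

**Proposition 3.** *Let $x,y\in L_p(Z)$ with $D=d(x,y)>0$, let $0<\eta\le\frac12$, and let $m\ge1/\eta$ be an integer. There are $r,s>0$ and $h\le D(\eta m^2)^{-1/p}$ such that $L_p(Z)$ contains, for every width, an $(r,s)$-prism of height $h$ and an $(r,s)$-chain of length $m$ which joins $x$ to $y$ within $D\eta^{1/p}$.*

We now prove the propositions and then the theorems. Finitely many $Z$-valued random variables $\xi_a$, each with finitely many values, can be *realized* as step functions on any interval $I$, by cutting $I$ in proportion to their joint law. The interval then contributes $|I|\,E\,d_Z(\xi_a,\xi_b)^p$ to the $p$-th power of the distance.

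*Proof (Proposition 2).* For finitely supported probability measures on $Z$ put $e(P,Q)=\iint d_Z^p\,dP\,dQ$. Take a coefficient vector which violates the CPD condition, and normalize its positive and negative parts. This gives $P,Q$ with
$$a:=\tfrac12\big(e(P,P)+e(Q,Q)\big)>b:=e(P,Q).$$
The function
$$\eta\mapsto\frac1{\eta(a-b)}\int_\eta^1d_Z(x(t),y(t))^p\,dt$$
is continuous on $(0,1)$ and tends to infinity as $\eta\to0$. We can therefore choose $\eta$ with $\eta^{1/p}\operatorname{diam}Z\le\rho$ at which its value is a positive integer $m$. Choose $\eta=t_0<\dots<t_m=1$ such that the integral of $d_Z(x,y)^p$ over each $[t_{j-1},t_j)$ equals $\eta(a-b)$.

For a width $N$, define $x_{j,i}$, $0\le j\le m$, $1\le i\le N$, as follows.

- On $[0,\eta/2)$ realize independent variables, with law $P$ for even $j$ and $Q$ for odd $j$.
- On $[\eta/2,\eta)$ do the same with $P$ and $Q$ exchanged.
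- Put $x_{j,i}=y$ on $[\eta,t_j)$ and $x_{j,i}=x$ on $[t_j,1)$.

Then $d(x_{j,i},x_{j,i'})^p=\eta a$ for $i\ne i'$, and for all $i,i'$,
$$d(x_{j-1,i},x_{j,i'})^p=\eta b+\eta(a-b)=\eta a .$$
Outside $[0,\eta)$ we have $x_{0,i}=x$ and $x_{m,i}=y$. So the sets $A_j=\{x_{j,i}\}_i$ form the required chain, with $r^p=\eta a$. □

*Proof (Proposition 3).* We first reduce to $Z=\{0,1\}$, $x\equiv0$ and $y\equiv1$. Let $G(t)=D^{-p}\int_0^td_Z(x,y)^p$. For a binary step function $\xi$, let $J\xi(t)$ be $y(t)$ if $\xi(G(t))=1$, and $x(t)$ otherwise. Then $J0=x$ and $J1=y$, and the substitution $u=G(t)$ gives $d(J\xi,J\xi')^p=D^p\int_0^1|\xi-\xi'|$. Thus $J$ multiplies all distances by $D$.

In the binary case put $\lambda=(1-\eta)/m$ and $c_j=\eta+j\lambda$. Let $U$ and $V_{j,i}$ be independent and uniform on $[0,1]$, and realize on $[0,1)$ the variables
$$\xi_{j,i}=\mathbf 1\{U+\eta V_{j,i}\le c_j\}.$$
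Given $U=u$ they are independent. Their conditional mean $\theta_j(u)$ falls linearly from $1$ to $0$ on $[c_j-\eta,c_j]\subset[0,1]$, and is constant on either side. Hence $\int_0^1\theta_j(1-\theta_j)=\eta/6$, and
$$\Pr(\xi_{j,i}\ne\xi_{j,i'})=\frac\eta3\quad(i\ne i'),\qquad\Pr(\xi_{j-1,i}\ne\xi_{j,i'})=\frac\eta3+\varepsilon,$$
where $\varepsilon=\int_0^1(\theta_j-\theta_{j-1})^2$. By translation, $\varepsilon$ does not depend on $j$. The function $\theta_j-\theta_{j-1}$ has values in $[0,\lambda/\eta]$ and integral $\lambda$, so
$$\varepsilon\le\lambda^2/\eta\le(\eta m^2)^{-1}\le\eta .$$
Also $\Pr(\xi_{0,i}=1)=\Pr(\xi_{m,i}=0)=\eta/2$. This gives the chain, with $r^p=\eta/3$ and $s^p=\eta/3+\varepsilon$.

For the prism, let $u_i=v_i$ realize independent fair bits on $[0,2\eta/3)$. On the next interval of length $\varepsilon$ put $u_i=0$ and $v_i=1$. Let all functions vanish elsewhere. There is room, since $2\eta/3+\varepsilon<1$. We obtain an $(r,s)$-prism of height $\varepsilon^{1/p}$. □

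*Proof (Theorem 2).* Choose $x,y$ with $\Delta=\|\Phi(x)-\Phi(y)\|>0$. Choose $\rho$ such that $\Phi$ maps the closed $\rho$-balls around $x$ and $y$ to within $\Delta/4$ of $\Phi(x)$ and $\Phi(y)$. Take $m$ and $r$ from Proposition 2. The set $A_0$, with $u_i=v_i$, is an $(r,r)$-prism of height zero. So (1) gives $g_\Phi(\Delta/(2m))\le2R_n(\Phi)$ for every $n$. □

*Proof (Theorem 3).* Choose $x,y$ and $\Delta$ as before, put $D=d(x,y)$, and let $L$ be the Hölder constant. Fix $\eta\le\frac12$ with $L(D\eta^{1/p})^\alpha\le\Delta/4$. For $\gamma\le\eta\Delta/4$ let $m=\lfloor\Delta/(2\gamma)\rfloor$, so that $m\ge\Delta/(4\gamma)\ge1/\eta$. Proposition 3 and (1) give
$$g_\Phi(\gamma)\le Lh^\alpha+2R_n(\Phi),\qquad h\le D\Big(\frac{16\gamma^2}{\eta\Delta^2}\Big)^{1/p}.\qquad\square$$

*Proof (Theorem 1).* If $-d^2$ is CPD, the isometric embedding into a Hilbert space has all the properties. Conversely, let $\Phi$ have them. By Theorem 2, $-d_Z^p$ is CPD, and hence so is $-d^p$. By Theorem 3, $c\gamma\le C\gamma^{2/p}$ for all small $\gamma$, so $p\ge2$. Therefore $-d^2=-(d^p)^{2/p}$ is CPD. □

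### 3.2 Normed Spaces

For normed spaces no product structure has to be assumed. Let $Y$ be an infinite dimensional Banach space, $p_Y\in[1,2]$ the supremum of its Rademacher types, and $q_Y\in[2,\infty]$ the infimum of its cotypes. By the Maurey–Pisier theorem [11], $\ell_p$ is *finitely representable* in $Y$ for $p=p_Y$ and for $p=q_Y$. This means that every $\ell_p^k$ embeds linearly into $Y$ with distortion arbitrarily close to one.

**Theorem 4.** *Let $\Phi$ be a bi-Lipschitz feature map of vanishing capacity on the unit ball of $Y$. Then $g_\Phi(\gamma)=O(\gamma^{2/p_Y})$ as $\gamma\to0$. If $q_Y>2$, then $g_\Phi(\gamma)=0$ for some $\gamma>0$.*

Since $g_\Phi$ refers to exact isometries, we have to correct small errors in the distances. Let $\mathcal C_N$ be the cube of arrays $c=(c_{ab})_{1\le a<b\le N}$ with $|c_{ab}|\le N^{-2}$. For $c\in\mathcal C_N$ we have a probability measure on sign vectors $\epsilon\in\{\pm1\}^N$,
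$$\pi_c(\epsilon)=2^{-N}\Big(1-\sum_{a<b}c_{ab}\epsilon_a\epsilon_b\Big),\qquad\text{with}\qquad\pi_c(\epsilon_a\ne\epsilon_b)=\frac{1+c_{ab}}2 .\tag{2}$$
The next lemma is a version of results of Shkarin [15] and Kilbane [8], and follows the fixed point argument of [8].

**Lemma 3.** *Let $\ell_p$, $1\le p<\infty$, be finitely representable in $Y$. For $z_1,\dots,z_N\in\ell_p^k$ and $\kappa>0$ there are $y_1,\dots,y_N\in Y$ with $\|y_a-y_b\|^p=\|z_a-z_b\|^p+\kappa$ for all $a\ne b$.*

*Proof.* Append to $z_a$ the $2^N$ coordinates $(2\kappa\pi_c(\epsilon))^{1/p}\mathbf 1\{\epsilon_a=1\}$, and call the result $z_a(c)$. By (2),
$$\|z_a(c)-z_b(c)\|^p=\|z_a-z_b\|^p+\kappa+\kappa c_{ab}.$$
Choose a linear map $S:\ell_p^{k+2^N}\to Y$ so close to an isometry that
$$E_{ab}(c)=\|Sz_a(c)-Sz_b(c)\|^p-\|z_a(c)-z_b(c)\|^p$$
satisfies $|E_{ab}|\le\kappa N^{-2}$ on $\mathcal C_N$. By Brouwer's theorem, the continuous map $c\mapsto-E(c)/\kappa$ has a fixed point $c\in\mathcal C_N$. Take $y_a=Sz_a(c)$. □

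*Proof (Theorem 4).* Let $\lambda\|u-v\|\le\|\Phi(u)-\Phi(v)\|\le L\|u-v\|$, and put $\rho=\lambda/(32L)$. Let $\ell_p$, $p<\infty$, be finitely representable in $Y$. Take $Z=\{-\frac14,0,\frac14\}$, $x\equiv0$ and $y\equiv\frac14$.

Suppose that $L_p(Z)$ contains, for every width, an $(r,s)$-chain of length $m$ joining $x$ to $y$ within $\rho$, and an $(r,s)$-prism of height $h$. For width $2n$, these points together with $x$ and $y$ lie isometrically in some $\ell_p^k$. Apply Lemma 3 with $\kappa^{1/p}\le\rho$, and translate the image of $x$ to the origin. All points then lie in the unit ball of $Y$.

We obtain a chain and a prism with common parameters $(r^p+\kappa)^{1/p}$ and $(s^p+\kappa)^{1/p}$. The prism has height at most $h+\kappa^{1/p}$. The chain joins the images of $x$ and $y$ within $2\rho$. These images are at distance at least $\frac14$, so in Lemma 1 we have $\Delta\ge\lambda/4$ and $2L\rho\le\Delta/4$. Applying (1) and letting $\kappa\to0$ and $n\to\infty$ gives
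$$g_\Phi\big(\lambda/(8m)\big)\le Lh .$$

For $p=p_Y$, Proposition 3 with a fixed small $\eta$ allows every large $m$, with $h=O(m^{-2/p})$. This proves the first claim.

If $2<q_Y<\infty$, take $p=q_Y$. If $q_Y=\infty$, take $p=3$, which is allowed because $\ell_3$ is finitely representable in $\ell_\infty$. For $p>2$ the coefficients $(1,-2,1)$ show that $-d_Z^p$ is not CPD. Proposition 2 then gives some $m$ with $h=0$. □

### 3.3 Finite Products

The spaces above are not compact. On finite spaces the obstruction of Theorem 2 takes the form of an exponential sample size, if the margin is required to be stable under small errors in the distances.

**Theorem 5.** *Let $Z$ be finite, with $-d_Z^p$ not CPD. There is $\gamma>0$ such that for every $\delta>0$ there are $c,k_0>0$ with the following property. Let $k\ge k_0$ and $n\le e^{ck}$, and let $\Phi$ be an isometric feature map on $Z^k$ with the normalized $\ell_p$ metric. Then there are training sets $T,T'$ whose labelled distance matrices differ entrywise by at most $\delta$, with $M_\Phi(T)\ge\gamma$ and $M_\Phi(T')\le2R_n(\Phi)$.*

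*Proof.* Let $x,y$ be constant functions at distance $D>0$. Take $m$ and $r$ from Proposition 2 with $\rho=D/8$. Put $\gamma=D/(2m)$ and $\delta'=\min(\delta/2,r/2,D/8)$.

Evaluate $x$, $y$ and a chain of width $2n$ at $k$ independent uniform times. This gives $2n(m+1)+2$ points of $Z^k$. By Hoeffding's inequality, a given value of $d^p$ changes by more than $\delta'^p$ with probability at most $2\exp(-2k(\delta'/\operatorname{diam}Z)^{2p})$. For suitable $c$ and $k_0$, a union bound gives times for which no distance changes by more than $\delta'$. The distance of $x$ and $y$ remains $D$.

Apply Lemma 1 to the sampled chain, and Lemma 2 to the sampled $A_0$ with $u_i=v_i$. In both training sets, all distances between distinct points are within $\delta'$ of $r$. □

So if errors of size $\delta$ change the margin by at most $\gamma/2$, then $R_n(\Phi)\ge\gamma/4$ for all $n\le e^{ck}$. Without this requirement, [7, Theorem 6] gives $R_n=O(\sqrt{k/n})$ for the Kuratowski embedding of $Z^k$.

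## 4 An Optimal Isometric Embedding of the Ball of $\ell_p$

Let $1\le p<2$, let $\mathcal X$ be the unit ball of $\ell_p$, and let $x_0=0$. Theorem 4 excludes every exponent below $2/p$, whereas Proposition 1 only gives the exponent $2$. We close this gap by taking the function class of the SVM with kernel $-\frac12d^p$ and keeping only its 1-Lipschitz members.

**Theorem 6.** *There are an isometric feature map $\Psi$ on $\mathcal X$ and constants $A,c>0$, depending only on $p$, such that $R_n(\Psi)\le A/\sqrt n$ for all $n$ and $g_\Psi(\gamma)\ge c\gamma^{2/p}$ for all $\gamma>0$.*

We use Schoenberg's integral representation. Let $d\nu=c_p|\xi|^{-1-p}d\xi$ on $\mathbb R$, normalized so that $\int|e^{i\xi s}-1|^2d\nu=|s|^p$. Let $\mathcal H$ be the $\ell_2$-sum of countably many copies of $L_2(\nu;\mathbb C)$, regarded as a real Hilbert space. The map $\phi(x)=(e^{i\xi x_j}-1)_j$ satisfies $\|\phi(x)-\phi(y)\|^2=\|x-y\|_p^p$. For $w\in\mathcal H$ put
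$$f_w(x)=\langle w,\phi(x)\rangle=\sum_j\operatorname{Re}\int\overline{w_j(\xi)}\,(e^{i\xi x_j}-1)\,d\nu(\xi).$$
With a constant $A\ge1$ fixed below, define
$$W=\{w:\|w\|\le A,\ f_w\text{ is 1-Lipschitz on }\mathcal X\},\qquad\Psi(x)=(f_w(x))_{w\in W}\in\ell_\infty(W).$$

**Lemma 4.** *If $A$ is large enough in terms of $p$, then $\Psi$ is an isometry.*

*Proof.* By definition $\Psi$ is 1-Lipschitz. For a bounded interval $I$ let $\widehat{\mathbf 1}_I(\xi)=\int_Ie^{-i\xi t}dt$. Plancherel's theorem gives
$$\int_0^s\mathbf 1_I=\frac1{2\pi}\int\widehat{\mathbf 1}_I(\xi)\frac{e^{i\xi s}-1}{i\xi}\,d\xi=\int\overline{w_I}\,(e^{i\xi s}-1)\,d\nu,\qquad\overline{w_I}=\frac{\widehat{\mathbf 1}_I(\xi)|\xi|^{1+p}}{2\pi ic_p\xi}.$$
By scaling,
$$\|w_I\|^2=\frac1{4\pi^2c_p}\int|\widehat{\mathbf 1}_I(\xi)|^2|\xi|^{p-1}d\xi=B_p|I|^{2-p}.$$
The constant $B_p$ is finite because $|\widehat{\mathbf 1}_I|\le\min(|I|,2/|\xi|)$ and $p<2$.

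Let $x\ne y$ in $\mathcal X$ and $v=y-x$. Let $I_j$ be the interval between $x_j$ and $y_j$, and put $b_j=\operatorname{sgn}(v_j)|v_j|^{p-1}/\|v\|_p^{p-1}$, with $b_j=0$ if $v_j=0$. For $w=(b_jw_{I_j})_j$ we get
$$f_w(z)=\sum_jb_j\int_0^{z_j}\mathbf 1_{I_j},\qquad\|w\|^2=B_p\|v\|_p^{2-p}\le2B_p .$$
We have $\|b\|_{p'}=1$ for the conjugate exponent $p'$, so $f_w$ is 1-Lipschitz by Hölder's inequality. Moreover $f_w(y)-f_w(x)=\sum_jb_jv_j=\|v\|_p$. Hence $A=\max(1,\sqrt{2B_p})$ suffices. □

**Lemma 5.** *There is $c'>0$, depending only on $p$, such that every training set satisfies $c'M_\phi(T)^{2/p}\le M_\Psi(T)\le A\,M_\phi(T)$.*

*Proof.* The upper bound follows from
$$\Big\|\sum_i\alpha_i\Psi(x_i)\Big\|\le A\Big\|\sum_i\alpha_i\phi(x_i)\Big\|,\tag{3}$$
which holds for all finite families of points $x_i\in\mathcal X$ and real $\alpha_i$.

For the lower bound, let $\beta=M_\phi(T)\in(0,2]$. Choose a unit vector $w$ with $f_w(x)-f_w(y)\ge\beta$ for all $x\in T_+$ and $y\in T_-$. Put $a_j=\|w_j\|$, so that $\sum_ja_j^2=1$, and disregard the indices with $a_j=0$. For $\varepsilon>0$ we cut off each coordinate at its own frequency:
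$$\tilde w_j=w_j\mathbf 1\{|\xi|\le\Omega_j\},\qquad\Omega_j=(\varepsilon a_j)^{-2/p}.$$
We have $\nu(|\xi|>\Omega)=\frac{2c_p}p\Omega^{-p}$ and $\int_{|\xi|\le\Omega}\xi^2d\nu=\frac{2c_p}{2-p}\Omega^{2-p}$. By Cauchy–Schwarz,
$$\|f_w-f_{\tilde w}\|_\infty\le C_1\sum_ja_j\Omega_j^{-p/2}=C_1\varepsilon .$$
For the same reason, the $j$-th summand of $f_{\tilde w}$ has Lipschitz constant
$$L_j\le C_2a_j\Omega_j^{1-p/2}=C_2\varepsilon^{1-2/p}a_j^{2/p'} .$$
Thus $f_{\tilde w}$ has Lipschitz constant at most $\|(L_j)\|_{p'}\le C_2\varepsilon^{1-2/p}$. This includes the case $p=1$, $p'=\infty$.

Take $\varepsilon=\beta/(4C_1)$, so that $f_{\tilde w}$ separates the classes by at least $\beta/2$. Since $\beta\le2$, the number $\Theta=\max(1,C_2\varepsilon^{1-2/p})$ is at most $C_3\beta^{1-2/p}$. As $\tilde w/\Theta\in W$, we get $M_\Psi(T)\ge\beta/(2\Theta)\ge\beta^{2/p}/(2C_3)$. □

*Proof (Theorem 6).* Inequality (3) and $\|\phi(x)\|\le1$ give $R_n(\Psi)\le A/\sqrt n$. If $T\cong T'$ and $M_\Psi(T)\ge\gamma$, then $M_\phi(T')=M_\phi(T)\ge\gamma/A$. Hence $M_\Psi(T')\ge c'(\gamma/A)^{2/p}$. □

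## 5 Arbitrary Feature Maps Compared to the SVM

We return to $L_p(Z)$. By Theorem 2, continuous weakly distance determined maps of vanishing capacity are constant unless $-d_Z^p$ is CPD. In the remaining case such maps might still separate data which no SVM separates with a margin bounded from below. This does not happen for uniformly continuous maps.

**Theorem 7.** *Let $-d_Z^p$ be CPD, and let $M_K$ be the margin of the SVM on $L_p(Z)$ with kernel $K=1/(1+d^p)$. Let $\Phi$ be uniformly continuous, weakly distance determined and of vanishing capacity. Then for every $\gamma>0$ there is $\beta>0$ such that $M_\Phi(T)\ge\gamma$ implies $M_K(T)\ge\beta$, for training sets of any size.*

*Proof.* Fix $n$ with $2R_n(\Phi)<g_\Phi(\gamma/2)$, and put $N=2n$. Choose $\eta\in(0,1)$ such that moving a point by at most $\eta^{1/p}\operatorname{diam}Z$ changes $\Phi$ by at most $\gamma/4$. Fix distinct $z_{+1},z_{-1}\in Z$, and put $\lambda=d_Z(z_{+1},z_{-1})^p$ and $\delta=\eta\lambda/(2N^2)$. For points $x_1,\dots,x_N$, not necessarily distinct, define
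$$\chi=\max\Big(0,\ 1-\frac1\delta\Big(\max_{a<b}d(x_a,x_b)^p-\min_{a<b}d(x_a,x_b)^p\Big)\Big).$$
This function detects almost equilateral tuples. Let $M_\Phi(T)\ge\gamma$.

*Step 1: $\chi=0$ whenever $x_1,\dots,x_n\in T_+$ and $x_{n+1},\dots,x_N\in T_-$.* Otherwise $d(x_a,x_b)^p=t+e_{ab}$ with $t\ge0$ and $0\le e_{ab}\le\delta$. Put $c_{ab}=-2(1-\eta)e_{ab}/(\eta\lambda)$, so that $c\in\mathcal C_N$. Partition $[0,1)$ into intervals on which all $x_a$ are constant. On the initial $\eta$-fraction of each interval, overwrite $(x_a)_a$ by a realization of $(z_{\epsilon_a})_a$, where $\epsilon$ has the law $\pi_c$. By (2), the $p$-th powers of the new distances are
$$(1-\eta)(t+e_{ab})+\eta\lambda\frac{1+c_{ab}}2=(1-\eta)t+\frac{\eta\lambda}2 .$$
The new points form an equilateral training set of margin at least $\gamma/2$. Lemma 2 with $u_i=v_i$ gives an isometric training set of margin at most $2R_n(\Phi)$. This contradicts the choice of $n$.

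*Step 2: there is $\theta>0$ such that $E\chi\ge\theta$ for i.i.d. points with any finitely supported law.* Cover the range of $d^p$ by finitely many intervals of length $\delta/2$, and colour pairs of points accordingly. By Ramsey's theorem there is $N^*$ such that any sequence of $N^*$ points contains $N$ terms with $\chi\ge\frac12$. Averaging over the $N$-subsets of an i.i.d. sample of size $N^*$ gives the claim with $\theta=\frac12\binom{N^*}N^{-1}$.

*Step 3: comparison.* The kernel $K_1=2/(2+d^p)=\int_0^\infty e^{-t}e^{-td^p/2}dt$ is positive definite. Its feature map $\psi$ takes values in the unit sphere, and $K=\sum_{l\ge1}2^{-l}K_1^l$. Let $P$ and $Q$ be probability measures on $T_+$ and $T_-$ which attain $M_K(T)$. Then
$$M_K(T)^2=\sum_{l\ge1}2^{-l}\Big\|\int\psi^{\otimes l}\,d(P-Q)\Big\|^2 .$$
Consequently, for all points $y_1,\dots,y_l$,
$$\Big|\int\prod_{j=1}^lK_1(x,y_j)\,d(P-Q)(x)\Big|\le2^{l/2}M_K(T).\tag{4}$$

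The function $\chi$ is a continuous function of the numbers $K_1(x_a,x_b)$, which range over a compact subinterval of $(0,1]$. Approximate it within $\theta/4$ by a polynomial $\Pi$ in these numbers, chosen independently of $T$.

Start with independent points of law $P$, and change the last $n$ laws to $Q$, one at a time. As a function of the changed point, each monomial of $\Pi$ is either constant or a product as in (4) times a factor in $[0,1]$. So $E\Pi$ changes in total by at most $C\,M_K(T)$, where $C$ depends only on $\Pi$ and $n$. By Steps 1 and 2 it falls from at least $3\theta/4$ to at most $\theta/4$. Hence $M_K(T)\ge\theta/(2C)$. □

The theorem is qualitative, and its proof gives no useful dependence of $\beta$ on $\gamma$.

## 6 Conclusion and Perspectives

In passing from Hilbert to Banach spaces, the algorithm of [7] loses the representer theorem of the SVM. On non-Hilbertian spaces $L_p(Z)$, no other Lipschitz embedding of vanishing capacity can restore it in terms of the training distances, even up to a constant. On the unit ball of $\ell_p$, Theorems 4 and 6 give the best representer modulus among bi-Lipschitz feature maps of vanishing capacity:

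| Range of $p$ | Best $g_\Phi(\gamma)$ as $\gamma\to0$ | Attained by |
|---|---|---|
| $p=1$ | of order $\gamma^2$ | the Kuratowski embedding, or $\Psi$ |
| $1<p<2$ | of order $\gamma^{2/p}$ | $\Psi$ |
| $p=2$ | of order $\gamma$ | the SVM |
| $2<p<\infty$ | zero | every such map |

Two questions remain open. First, Theorem 4 does not exclude distance determined maps when $p_Y=q_Y=2$, and we do not know whether any infinite dimensional space other than a Hilbert space has an isometric one of vanishing capacity on its unit ball. Second, for a general $Z$ with $-d_Z^p$ CPD and $1<p<2$, our results only place the best exponent for isometric embeddings of $L_p(Z)$ between $2/p$ and $2$.

## References

1. Y. Ashlagi, R. Livni, S. Moran, T. Waknine, *Margin in Abstract Spaces*, arXiv:2603.07221, (2026).
2. M.-F. Balcan, A. Blum, N. Srebro, *Improved Guarantees for Learning via Similarity Functions*, Conference on Learning Theory (COLT), (2008).
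3. C. Berg, J. P. R. Christensen, P. Ressel, *Harmonic Analysis on Semigroups*, Springer, (1984).
4. J. Bretagnolle, D. Dacunha-Castelle, J.-L. Krivine, *Lois stables et espaces $L^p$*, Ann. Inst. H. Poincaré B, **2**, 231–259, (1966).
5. P. Enflo, *On a Problem of Smirnov*, Ark. Mat., **8**, 107–109, (1969).
6. T. Graepel, R. Herbrich, B. Schölkopf, A. Smola, P. Bartlett, K.-R. Müller, K. Obermayer, R. Williamson, *Classification on Proximity Data with LP-Machines*, ICANN, 304–309, (1999).
7. M. Hein, O. Bousquet, *Maximal Margin Classification for Metric Spaces*, Conference on Learning Theory (COLT), (2003).
8. J. Kilbane, *On Embeddings of Finite Subsets of $\ell_p$*, arXiv:1704.00319, (2017).
9. C. J. Lennard, A. M. Tonge, A. Weston, *Generalized Roundness and Negative Type*, Michigan Math. J., **44**, 37–45, (1997).
10. U. von Luxburg, O. Bousquet, *Distance-Based Classification with Lipschitz Functions*, JMLR, **5**, 669–695, (2004).
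11. B. Maurey, G. Pisier, *Séries de variables aléatoires vectorielles indépendantes et propriétés géométriques des espaces de Banach*, Studia Math., **58**, 45–90, (1976).
12. J. Melleray, F. V. Petrov, A. M. Vershik, *Linearly Rigid Metric Spaces and the Embedding Problem*, arXiv:math/0611049, (2008).
13. K. Schlegel, *When is there a Representer Theorem? Reflexive Banach Spaces*, arXiv:1809.10284, (2018).
14. I. J. Schoenberg, *Metric Spaces and Positive Definite Functions*, Trans. Amer. Math. Soc., **44**, 522–536, (1938).
15. S. A. Shkarin, *Isometric Embedding of Finite Ultrametric Spaces in Banach Spaces*, Topology Appl., **142**, 13–17, (2004).
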